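# Which Near-Field Dictionaries Are Nearly Unitary? A Rigidity Theorem for ELAAs

Claude

*Autonomous unpublished manuscript*

**Abstract**—The near/far-field channel of an extremely large-scale antenna array (ELAA) is block sparse on a unitary matrix whose $N$ columns are steering vectors with one common effective distance. We ask whether this common distance is forced. Under the Fresnel model, we show that the known matrices are the only unitary ones, up to an angular offset and a column permutation. Our main result is a stable form of this fact. If $N$ arbitrary steering vectors form a matrix at squared Frobenius distance $\Gamma$ from the unitary group, then all but $O(\Gamma)$ of their sources lie on a single curve of small slope in the angle/inverse-distance plane. The constant is independent of $N$, and the order $\Gamma$ is optimal. Consequently, when $N$ antennas serve $N$ equal-power line-of-sight users, $n$ disjoint pairs of users sharing a direction cost at least a constant times $n$ in sum capacity, for every placement of the users. We also characterize all placements with a vanishing loss per user.

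## I. Introduction

The steering vector of an ELAA depends on both the angle and the distance of its source. The additional parameter enlarges the dictionaries used for channel estimation. It also allows the base station (BS) to separate users that lie in the same direction. In both tasks, one wants many steering vectors that are as close to orthogonal as possible.

Several dictionaries have been designed with this aim. The polar-domain dictionary [2] samples several distance rings and is overcomplete. A square dictionary in which each column has its own distance was introduced in [3] and assessed through pairwise coherence. Wang, Fang, Duan and Li [1] observed that a common *effective* distance $\mu$ yields an exactly unitary matrix $\mathbf D_\mu$, and showed that the channel is block sparse on it. Their construction raises the question of whether a unitary, or nearly unitary, matrix of steering vectors can ever use several distances in the same direction.

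The multiuser literature suggests that it might. Multiplexing in depth was demonstrated in [4]. In [5], steering vectors at different distances were proved to be asymptotically orthogonal, so that a fixed set of users approaches the interference-free rate. The closest discussion that we know of is [6], which stresses that the near field adds no spatial dimensions and compares far-field, near-field and mixed placements numerically. To our knowledge, no converse is available for arbitrary placements of $N$ users.

The sizes of the pairwise coherences cannot supply such a converse. Consider $N$ unit vectors whose mutual inner products all equal $N^{-1/2}$. Each sees a total interference close to one. Nevertheless, their matrix is at squared Frobenius distance only $O(\sqrt N)$ from a unitary matrix, because the interference is concentrated in one eigenvector. A converse must exclude every arrangement of near-field sources that aligns its interference in this way.

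In this paper, we classify the unitary matrices of steering vectors and prove that the classification is stable at the optimal linear rate. No grid, separation, randomness or spectral-norm assumption is imposed. We then determine which fully loaded systems attain the interference-free sum capacity to first order.

The proof rests on Parcet's weak-type inequality for operator-valued singular integrals [7]. Transferring that inequality to a single operator follows the idea of [8]. Combining a weak-type bound with positivity is inspired by [9], and the stopping-time construction of a Lipschitz graph is in the style of [10].

Section II sets up the problem, and Section III gives the structure theorems. Sum capacity is treated in Section IV, examples in Section V, and conclusions in Section VI.

## II. System Model and Problem Formulation

### A. System Model

Consider a uniform linear array with $N\ge4$ antennas, spacing $\lambda/2$ and aperture $D$. For a source at angle $\theta$ and distance $\mu\cos^2\theta$, define
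$$u\triangleq \tfrac N2\sin\theta,\qquad v\triangleq \frac{N^2\lambda}{8\mu},\qquad p\triangleq(u,v).$$
Write $\mathrm e(x)\triangleq e^{j2\pi x}$. As in [1], we take the Fresnel approximation as the model, so the steering vector is
$$\mathbf c(p)\triangleq\frac1{\sqrt N}\Big[\mathrm e\Big(\frac{un}{N}-\frac{vn^2}{N^2}\Big)\Big]_{n=0}^{N-1}.$$
Far-field sources have $v=0$. Sources beyond the Fresnel distance $0.62\sqrt{D^3/\lambda}$ satisfy $v\le0.58N^2/(N-1)^{3/2}\le\sqrt N$.

The coordinate $u$ is taken modulo $N$, and $|u|$ denotes its distance to $N\mathbb Z$. We write $\|p\|=\max(|u|,|v|)$, $p+t=(u+t,v)$, and $B(p,r)=\{p':\|p'-p\|\le r\}$. For every $p$,
$$\sum_{t=0}^{N-1}\mathbf c(p+t)\mathbf c(p+t)^H=\int_0^N\mathbf c(p+t)\mathbf c(p+t)^H\,dt=\mathbf I. \tag{1}$$
The vectors in this sum are the columns of $\mathbf D_\mu$, up to a common angular offset.

Throughout, $C$ and $c$ denote positive absolute constants that may change between lines. Singular values are denoted by $s_i(\cdot)$ and the nuclear norm by $\|\cdot\|_*$.

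### B. Problem Formulation

Let $p_1,\dots,p_N$ be arbitrary points with $0\le v_k\le\sqrt N$. Put $\mathbf c_k=\mathbf c(p_k)$ and $\mathbf A=[\mathbf c_1\ \cdots\ \mathbf c_N]$. The *unitarity defect* of $\mathbf A$ is
$$\Gamma\triangleq\min_{\mathbf Q\text{ unitary}}\|\mathbf A-\mathbf Q\|_F^2=\sum_i\big(s_i(\mathbf A)-1\big)^2 .$$
We wish to know what a small defect implies about the points. The answer involves the following notion.

**Definition 1.** A set of columns is a *$\delta$-layer* if any two of them satisfy
$$|u_k-u_l|\ge1-\delta,\qquad |v_k-v_l|\le\delta\,|u_k-u_l| .$$

Thus a layer has at most one distance per angle, and its inverse effective distance varies slowly with the angle.

## III. Structure of Unitary and Nearly Unitary Dictionaries

### A. Coherence Estimates

We have $\mathbf c(p')^H\mathbf c(p)=F(p-p')$, where
$$F(u,v)=\frac1N\sum_{n=0}^{N-1}\mathrm e\Big(\frac{un}N-\frac{vn^2}{N^2}\Big).$$
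We collect some standard properties of this sum. Parts (a) and (b) correspond to the coherence analysis in [1].

**Proposition 1.**

(a) If $|v|\le|u|/4$, then $|F(u,v)|\le C/|u|$.

(b) If $C\le|v|\le N/10$ and $u/(2v)\in[\frac14,\frac34]$, then $|F(u,v)|^2\ge c/|v|$.

(c) Given $R,\kappa>0$, there is $\eta>0$ such that the following holds for all large $N$. If $\|p\|\le R$ and $|F(p)|\le2\eta$, then $\|p-(t,0)\|\le\kappa$ for an integer $t\not\equiv0\pmod N$.

(d) If points $w_i$ satisfy $|u_i-u_{i'}|\ge\frac12$ and $|v_i-v_{i'}|\le|u_i-u_{i'}|/10$ pairwise, then $\sum_i\mathbf c(w_i)\mathbf c(w_i)^H\preceq C\mathbf I$. Likewise, $\int_X\mathbf c(u,g(u))\mathbf c(u,g(u))^Hdu\preceq C\mathbf I$ for any $\frac1{10}$-Lipschitz function $g$ on a measurable set $X\subset\mathbb R/N\mathbb Z$.

*Proof:* See Appendix A.

Part (a) gives block sparsity in the following form. If $R\ge1$ and $\|p'-p\|\le R$, then
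$$\sum_{5R<|t|\le N/2}|\mathbf c(p+t)^H\mathbf c(p')|^2\le C/R, \tag{2}$$
and the same holds with an integral in place of the sum.

### B. Exactly Unitary Dictionaries

**Theorem 1.** $\mathbf A$ is unitary if and only if, after reordering its columns, $p_k=p+k$ for some $p$ and all $k$.

*Proof:* See Appendix B.

### C. Nearly Unitary Dictionaries

Our main result is the following.

**Theorem 2.** For every $\delta\in(0,1)$ there is a constant $C_\delta$, independent of $N$ and of the points, such that deleting at most $C_\delta\Gamma$ columns of $\mathbf A$ leaves a $\delta$-layer.

*Proof:* See Appendix E.

The central step is local. Where the defect is small, a cluster of sources at one distance excludes clusters at all other distances in the neighboring directions.

To state this precisely, fix a minimizer $\mathbf Q=[\mathbf q_1\ \cdots\ \mathbf q_N]$ and a threshold $\eta\le1/10$. Call $k$ (or $p_k$) *regular* if $\|\mathbf c_k-\mathbf q_k\|\le\eta$. Let $\mathbf A_0$ be $\mathbf A$ with its irregular columns set to zero, and define
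$$\boldsymbol\Delta\triangleq\mathbf A_0-\mathbf Q,\qquad\Gamma_0\triangleq\|\boldsymbol\Delta\|_F^2\le\Gamma/\eta^2,\qquad \ell(p)\triangleq\|\boldsymbol\Delta^H\mathbf c(p)\|^2 .$$
At most $\Gamma_0$ columns are irregular, and two regular columns have coherence at most $2\eta$. By (2), for $R\ge C$, every regular $p_k\in B(p,R)$ satisfies
$$\int_{|t|\le5R}|\mathbf q_k^H\mathbf c(p+t)|^2dt\ge\tfrac12 . \tag{3}$$
Summing over $k$ shows that
$$B(p,R)\text{ contains at most }CR\text{ regular points}\qquad(R\ge1). \tag{4}$$

A box $B(p,r)$ is called *occupied* if it contains at least $r/2$ regular points. It is called *$\epsilon$-quiet* if
$$\int_{-R}^R\ell(p'+t)\,dt\le\epsilon R\qquad\text{for all }p'\in B(p,r),\ R\ge r .$$

**Proposition 2.** For every $M\ge100$ there are $\epsilon,\eta_0,r_*,N_0>0$ with the following property. Let $N\ge N_0$, $\eta\le\eta_0$ and $r_*\le r\le200\sqrt N$, and let $B(p,r)$ be $\epsilon$-quiet, where $p=(u,v)$.

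(i) If $B(p,r)$ is occupied, then every occupied box $B(p',r)$ with $\|p'-p\|\le Mr$ has $|v'-v|\le3r$.

(ii) If $B(p,r)$ is occupied, or if $v=0$ and $r\ge100\sqrt N$, then $B((u,v'),r/2)$ is occupied for some $v'$ with $|v'-v|\le r$.

*Proof:* See Appendix C.

**Remark 1.** Part (ii) returns the same occupancy density that it assumes. It can therefore be iterated through all scales from $\sqrt N$ down to a constant, which is why Theorem 2 has no factor $\log N$.

## IV. Sum-Capacity Analysis

Let $\mathbf A$ now be the uplink channel of $N$ line-of-sight users, each received with signal-to-noise ratio $\gamma>0$. The gap between the interference-free rate and the sum capacity is
$$\mathcal L\triangleq N\ln(1+\gamma)-\ln\det(\mathbf I+\gamma\mathbf A^H\mathbf A).$$
The spatial frequency of user $k$ at relative position $x\in[0,1]$ on the array is $u_k-2v_kx$. Call two users *aligned* if their spatial frequencies agree at some $x$. In particular, users with the same angle are aligned.

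**Theorem 3.** Fix $\gamma>0$.

(a) If there are $n$ disjoint aligned pairs, then $\mathcal L\ge c_\gamma n$, where $c_\gamma>0$ depends only on $\gamma$.

(b) For a sequence of placements with $N\to\infty$, the following are equivalent:

1. $\mathcal L=o(N)$.
2. $\Gamma=o(N)$.
3. Some $N-o(N)$ columns form a $\delta_N$-layer with $\delta_N\to0$.

*Proof:* See Appendix F.

**Remark 2.** Since $\mathcal L$ refers to optimal joint decoding, part (a) applies to every receiver. At full load, multiplexing a fixed fraction of the users in distance thus costs a rate per user that does not vanish as the array grows. This holds even if every pair of users is asymptotically orthogonal in the sense of [5].

## V. Analytical Examples

We first check that the linear orders are optimal. Start from the points $(k,0)$, $k=1,\dots,N$, and move $(2i,0)$ to $(2i,1)$ for $i=1,\dots,n$, where $n\le N/2$. Then $\Gamma\le4n$, and $\mathcal L=O(n)$ by Appendix F. Each moved point is aligned with $(2i-1,0)$, and no layer contains both. At least $n$ deletions are therefore necessary.

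We next show that a bounded condition number does not force a layer.

**Proposition 3.** Let $3\mid N$, and let $v\le\sqrt N$ be a positive odd multiple of $9/4$. Take $p_k=(k,v)$ if $3\mid k$, and $p_k=(k,0)$ otherwise. Then $\mathbf A$ has $N/3$ disjoint aligned pairs and condition number at most $3+2\sqrt2$.

*Proof:* For $3\mid k$, the points $(k,v)$ and $(k-1,0)$ are aligned. Let $V$ be the space of vectors with period $N/3$. The far-field columns form an orthonormal basis of $V^\perp$. The others form an orthonormal basis of $\mathbf BV$, where $\mathbf B=\operatorname{diag}(\mathrm e(-vn^2/N^2))$.

Projection onto $V$ averages three translates. For $\mathbf y\in V$, the projection of $\mathbf B\mathbf y$ is therefore $\mathbf y$ multiplied entrywise by factors of modulus
$$\tfrac13\big|1+2\,\mathrm e(-v/9)\cos(4\pi vx/3)\big|,\qquad x=n/N\in[\tfrac13,\tfrac23).$$
These are at least $1/3$, since $\mathrm e(-v/9)=\pm j$. Hence the off-diagonal block of $\mathbf A^H\mathbf A$ has norm at most $\sqrt8/3$, and all eigenvalues lie in $[1-\sqrt8/3,\,1+\sqrt8/3]$. ∎

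## VI. Conclusions

The common effective distance in the dictionary of [1] is necessary for exact unitarity. Near-unitarity forces a single slowly varying layer, apart from a number of columns proportional to the defect. This identifies all first-order capacity-achieving placements at full load. Our results concern the Fresnel model, and we have not evaluated the constants numerically. The best constant in Theorem 3(a) and the case of a fixed load below one remain open.

## Appendix A: Proof of Proposition 1

Let $F_\infty(u,v)=\int_0^1\mathrm e(ux-vx^2)\,dx$. Van der Corput's lemma [11, Lemma 4.8] states that $\sum\mathrm e(f(n))=\int\mathrm e(f)+O(1)$ on an interval where $f'$ is monotone and $|f'|\le3/4$. Hence $F=F_\infty+O(1/N)$ whenever $|u|+2|v|\le3N/4$.

Under (a), integration by parts gives $|F_\infty|\le C/|u|$. Under (b), completing the square and bounding the two tails gives $|F_\infty|=(2|v|)^{-1/2}+O(1/|v|)$.

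For (c), by compactness it suffices to show that $F_\infty$ vanishes only at $(t,0)$ with $t\in\mathbb Z\setminus\{0\}$. The case $v=0$ is immediate. For $v\ne0$, $F_\infty$ is a nonzero multiple of $\int_{x_1}^{x_2}e^{jx^2}dx$ or its conjugate, for some $x_1<x_2$. If $x_1\ge0$, then
$$\operatorname{Im}\Big(e^{-jx_1^2}\int_{x_1}^{x_2}e^{jx^2}dx\Big)=\int_0^{x_2^2-x_1^2}\frac{\sin y}{2\sqrt{y+x_1^2}}\,dy>0,$$
because the weight is positive and strictly decreasing. The case $x_2\le0$ is symmetric. If $x_1<0<x_2$, splitting at zero gives two terms with positive imaginary parts.

For (d), take a smooth $\chi\ge\mathbf 1_{[0,1]}$ supported in $[-1,2]$. The Gram matrix is dominated by that of the extended chirps with weight $\chi(n/N)$. By Poisson summation, the entry of the latter at displacement $(u,v)$ is
$$\sum_{i\in\mathbb Z}\int\chi(x)\,\mathrm e\big((u-iN)x-vx^2\big)dx .$$
Off the diagonal, $|2vx|\le0.4|u|$, so two integrations by parts bound this entry by $C/|u|^2$. The absolute row sums are thus bounded. The integral version follows by applying this to the angular coordinates $(x+\mathbb Z)\cap X$ and integrating over $x\in[0,1]$. ∎

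## Appendix B: Proof of Theorem 1

Sufficiency follows from (1). Conversely, entry $(n+h,n)$ of $\mathbf A\mathbf A^H=\mathbf I$ gives
$$\sum_k\mathrm e\Big(\frac{u_kh}N-\frac{v_kh^2}{N^2}\Big)\,\mathrm e\Big(-\frac{2v_kh}{N^2}\Big)^n=0,\qquad h\ge1,\quad 0\le n\le N-1-h. \tag{5}$$
Suppose the $v_k$ take $G$ distinct values, and group the indices accordingly. Distinct values give distinct nodes $\mathrm e(-2vh/N^2)$, since $2\sqrt N\,h<N^2$. For $h\le N-G$, the Vandermonde system (5) then forces $\sum\mathrm e(u_k/N)^h=0$ within each group.

By Newton's identities, $m$ nonzero numbers cannot have all of their first $m$ power sums equal to zero. Each group therefore has at least $N-G+1$ members. Thus $G(N-G+1)\le N$, which leaves $G=1$ or $G=N$.

If $G=1$, the first $N-1$ power sums vanish. The numbers $\mathrm e(u_k/N)$ are then the roots of $z^N=\text{const}$, as claimed.

If $G=N$, order the numbers $t_k=4\pi v_k/N^2\in[0,\pi/2]$ increasingly and put $z_k=e^{-jt_k}$. For $h=1$, the coefficients in (5) must be proportional to
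$$\frac1{\prod_{l\ne k}(z_k-z_l)}\ \propto\ \frac{e^{j(N-2)t_k/2}}{\prod_{l\ne k}\sin\frac{t_k-t_l}2}.$$
They have equal moduli, so they are proportional to $(-1)^ke^{j(N-2)t_k/2}$. Choose $n$ such that $\nu=(N-2)/2-n\in\{\frac12,1\}$. Then (5) yields $\sum_k(-1)^k\cos(\nu t_k)=0$. This is impossible, as the cosines are nonnegative and strictly decreasing. ∎

## Appendix C: Proof of Proposition 2

We use the following notation.

- $\mathbf Z^t=\operatorname{diag}(\mathrm e(tn/N))$, so that $\mathbf Z^t\mathbf c(p)=\mathbf c(p+t)$.
- $\mathbf P_R$ is the projector onto the span of $\mathbf c(t,0)$ over integers $|t|\le R$.
- $\mathbf W_\sigma=\operatorname{diag}(\chi_\sigma(n/N))$, where $\chi_\sigma$ is the trapezoid that vanishes outside $(2\sigma,1-2\sigma)$ and equals one on $[3\sigma,1-3\sigma]$.

For a scale $\rho>0$, define
$$\psi_l=\frac{v_l^2}{\rho^2+v_l^2},\qquad\mathbf H=\sum_l\psi_l\mathbf q_l\mathbf q_l^H,\qquad\mathcal H(\mathbf Y)=\|\mathbf H^{1/2}\mathbf Y\|_F^2 .$$
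Note that $\mathbf 0\preceq\mathbf H\preceq\mathbf I$. The quantity $\mathcal H(\mathbf Y)$ measures the energy of $\mathbf Y$ on sources away from $v=0$. The next proposition says that a small angular shift cannot increase it much.

**Proposition 4.** Let $0<\sigma\le1/10$, $N\ge N(\sigma)$, $1/\sigma\le\rho\le N/10$ and $\epsilon\le1$. Suppose that $|v_l|\le\sqrt N$ for all $l$, and that $\int_{-R}^R\ell(t,0)\,dt\le\epsilon R$ for all $R\ge\rho$. Let $\mathbf Y=\mathbf W_\sigma\mathbf P_\rho\mathbf Y_0$, where $\mathbf Y_0$ has at most $\rho$ columns and spectral norm at most one. Then
$$\mathcal H(\mathbf Z^t\mathbf Y)\le C\,\mathcal H(\mathbf Y)+C\epsilon^{1/4}\rho+1\qquad\text{for }|t|\le\sigma\rho/2 .$$

*Proof:* See Appendix D.

Let $B(p,r)$ be quiet and occupied. We claim that some $p^*\in B(p,r)$ satisfies
$$\int_{|t|\le10Mr}\ \sum_{l\in\mathcal F}|\mathbf q_l^H\mathbf c(p^*+t)|^2dt\le\frac r{100},\qquad\mathcal F\triangleq\Big\{l:|v_l-v^*|>\frac r{100}\Big\}. \tag{6}$$
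We choose $\sigma_1$ small in terms of $M$, and $\sigma<\sigma_1$ small in terms of $M$ and $\sigma_1$. We then set $\eta_0=\sigma$, and finally take $\epsilon$ small and $r_*,N_0$ large. Put
$$\rho=40Mr/\sigma_1,\qquad J=\sigma\rho/2 .$$

### A. From a Cluster to a Short Block

Divide $B(p,r)$ into at most $C/\sigma^2$ squares of side at most $\sigma r$. One of them contains a set $\mathcal C$ of $n=\lceil c\sigma^2r\rceil$ regular points. Let $p^*$ be one of these points.

Translate $p^*$ to the origin, which multiplies $\mathbf A$ and $\mathbf Q$ by the same diagonal unitary matrix. Proposition 4 now applies with both $\sigma$ and $\sigma_1$. By the choice of $\epsilon$ and $r_*$, its additive error is at most $\sigma n\le\sigma J$.

Take $\mathbf Y=\mathbf W_\sigma\mathbf P_\rho[\mathbf q_k]_{k\in\mathcal C}$. By regularity and (2), its $k$th column is within $C\sqrt\sigma$ of both $\mathbf c_k$ and $\mathbf q_k$. Since $\mathcal H(\mathbf q_k)=\psi_k\le\sigma^2$, we have $\mathcal H(\mathbf Y)\le C\sigma n$. Proposition 4 gives
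$$\sum_{k\in\mathcal C}\mathcal H(\mathbf c(p_k+t))\le C\sigma n\qquad(|t|\le J).$$
Sum over integers $t$ and select the best $k$. The projector $\mathbf P'$ onto the span of these vectors $\mathbf c(p_k+t)$ then satisfies $\mathcal H(\mathbf P')\le C\sigma J$.

For $|i|\le J/10$ we have $\|(i,0)-p_k\|\le J/5$, so (2) gives $\|(\mathbf I-\mathbf P')\mathbf c(i,0)\|^2\le C/J$. Consequently,
$$\mathcal H(\mathbf P_{J/10})\le C\sigma J+C\le C\sigma J .$$

### B. From a Short Block to a Long Block

Now take $\mathbf Y=\mathbf W_{\sigma_1}[\mathbf c(i,0)]_{|i|\le J/20}$. By Parseval's identity for the first difference of the window, each column has energy at most $C/(\sigma_1J)^2$ outside the range of $\mathbf P_{J/10}$. Hence $\mathcal H(\mathbf Y)\le C\sigma J$ for large $r_*$.

Proposition 4 with $\sigma_1$ gives $\mathcal H(\mathbf Z^t\mathbf Y)\le C\sigma J$ for $|t|\le20Mr$. Integrating over this range and dividing by the number of columns, we obtain
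$$\int_{|t|\le10Mr}\mathcal H(\mathbf W_{\sigma_1}\mathbf c(t,0))\,dt\le C\sigma Mr .$$
On $\mathcal F$ we have $\psi_l\ge c\sigma_1^2/M^2$. Also, $\|(\mathbf I-\mathbf W_{\sigma_1})\mathbf c(t,0)\|^2\le C\sigma_1$. The left side of (6) is therefore at most $CMr(\sigma M^2/\sigma_1^2+\sigma_1)$. This proves (6).

### C. Proof of (i) and (ii)

We return to the original coordinates. In (i), $B(p',r)\subset B(p^*,2Mr)$. If all its regular points belonged to $\mathcal F$, then by (3) the left side of (6) would be at least $r/4$. One of them therefore lies outside $\mathcal F$, which gives $|v'-v|\le r+r/100+r$.

For (ii), note that (6) also holds when $v=0$ and $r\ge100\sqrt N$, with $p^*=p$ and $\mathcal F=\emptyset$. Put $w=(u,v^*)\in B(p,r)$. By (6) and the unitarity of $\mathbf Q$,
$$\int_{|t|\le r/4}\sum_{l\notin\mathcal F}|\mathbf q_l^H\mathbf c(w+t)|^2dt\ge0.49r .$$
Quietness and the triangle inequality then give
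$$\sum_{l\notin\mathcal F,\ l\text{ regular}}\ \int_{|t|\le r/4}|\mathbf c_l^H\mathbf c(w+t)|^2dt\ge(0.7-\sqrt\epsilon)^2r\ge0.4r .$$
By Proposition 1(a) and (4), the terms with $|u_l-u|>r/2$ total at most $Cr\sum|u_l-u|^{-2}\le C$. Every other term is at most one by (1). Thus $B(w,r/2)$ contains at least $0.4r-C\ge r/4$ regular points. ∎

## Appendix D: Proof of Proposition 4

We extend all vectors and matrices by zero to $\ell^2(\mathbb Z)$. Define
$$\mathbf E=\mathbf A_0\mathbf A_0^H-\mathbf I_N,\qquad\mathbf S=\mathbf A_0\operatorname{diag}(\psi_l)\mathbf A_0^H,\qquad\rho_l=\sqrt{\rho^2+v_l^2}.$$
Fix a smooth even probability density $\varphi$ that is supported in $[-1,1]$ and positive on $(-1,1)$. Define an angularly smoothed version of $\mathbf S$ by
$$\mathbf S_\sigma=\sum_{l\text{ regular}}\psi_l\int\varphi(x)\,\mathbf c(p_l+2\sigma\rho_lx)\,\mathbf c(p_l+2\sigma\rho_lx)^Hdx .$$
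For $|t|\le\sigma\rho/2$, we have
$$\mathbf 0\preceq\mathbf Z^{-t}\mathbf S_{\sigma/4}\mathbf Z^t\preceq C\,\mathbf S_\sigma . \tag{7}$$
Indeed, in the middle matrix the shifts of $p_l$ lie in $[-\sigma\rho_l,\sigma\rho_l]$ and have density at most $C/(\sigma\rho_l)$. In $\mathbf S_\sigma$ their density on that interval is at least $c/(\sigma\rho_l)$. The rest of the proof transfers (7) to $\mathbf H$.

### A. A Singular Integral Identity

For $z\in\mathbb Z^2$, define the group of unitary conjugations
$$(\alpha_z\mathbf X)_{nn'}=\mathrm e\big(2\rho z_2(n-n')/N^2\big)\,\mathbf X_{n+z_1,\,n'+z_1}.$$
Fix a smooth radial function $\omega$ that equals one for $|\zeta|\le1/4$ and is supported in $|\zeta|<1/2$. Put
$$m(\zeta)=\omega(\zeta)\frac{\zeta_1^2}{|\zeta|^2}\big(1-\hat\varphi(\sigma N|\zeta|)\big),\qquad K=\hat m,\qquad\mathcal M=\sum_{z\in\mathbb Z^2}K(z)\alpha_z .$$
The function $m$ is smooth and even, and $m(0)=0$. It satisfies $|\partial^\beta m|\le C_\beta|\zeta|^{-|\beta|}$ uniformly in $\sigma$ and $N$. A dyadic decomposition therefore gives
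$$|K(z)|\le C(1+|z|)^{-2},\qquad|\nabla K(z)|\le C(1+|z|)^{-3}. \tag{8}$$

The kernel is essentially supported in $|z|\le2\sigma N$. To see this, write
$$\frac{1-\cos(2\pi x|\zeta|)}{|\zeta|^2}=4\pi^2\int_0^{|x|}\frac{\sin(2\pi s|\zeta|)}{2\pi|\zeta|}\,ds .$$
The integrand is the Fourier transform of the wave kernel $\frac1{2\pi}(s^2-|z|^2)^{-1/2}\mathbf 1_{|z|<s}$. Hence $K$ is the convolution of a fixed Schwartz function with a function of $L^1$ norm at most $CN^2$ supported in $|z|\le\sigma N$. It follows that
$$\sum_{|z|>2\sigma N}|z|^2|K(z)|=O_\sigma(N^{-10}). \tag{9}$$

Let $n,n'\in(2\sigma N,(1-2\sigma)N)$ and $|z|\le2\sigma N$. The shifted indices stay inside the array, so $\alpha_z$ multiplies entry $(n,n')$ of $\mathbf c_l\mathbf c_l^H$ by $\mathrm e(z\cdot\zeta)$, where
$$\zeta=\frac{2(n-n')}{N^2}(-v_l,\rho),\qquad|\zeta|\le\tfrac14 .$$
At this point $\zeta$,
$$\sum_zK(z)\,\mathrm e(z\cdot\zeta)=m(\zeta)=\psi_l\Big(1-\hat\varphi\big(2\sigma\rho_l(n-n')/N\big)\Big).$$
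The same calculation for $\mathbf I_N$ gives $m(0)=0$. Summing over regular $l$ and using (9), we obtain, for these indices,
$$(\mathcal M\mathbf E)_{nn'}=(\mathbf S-\mathbf S_\sigma)_{nn'}+O_\sigma(N^{-10}). \tag{10}$$

### B. A Weak-Type Bound

Let $\nu(\mathbf X,\tau)$ count the singular values of $\mathbf X$ above $\tau$. Parcet's theorem [7, Theorem A] states, in particular, the following. If a Schwartz kernel $K$ satisfies (8) and $|\hat K|\le C$, then every integrable trace-class-valued function $f$ on $\mathbb R^2$ satisfies
$$\tau\int\nu\big((K*f)(y),\tau\big)\,dy\le C\int\|f(y)\|_*\,dy\qquad(\tau>0).$$

For a trace-class $\mathbf X$ and a large integer $R$, take $f(y)=\alpha_{\lfloor y\rfloor}\mathbf X$ on $[-R,R)^2$ and $f=0$ elsewhere. For $y\in[-R/2,R/2)^2$, the gradient bound in (8) and the summability of $K$ give
$$\|(K*f)(y)-\alpha_{\lfloor y\rfloor}\mathcal M\mathbf X\|_*\le C\|\mathbf X\|_* .$$
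Thus $\nu(\mathcal M\mathbf X,2\tau)\le\nu((K*f)(y),\tau)+C\|\mathbf X\|_*/\tau$. Averaging over these $y$ yields
$$s_i(\mathcal M\mathbf X)\le C\|\mathbf X\|_*/i\qquad(i\ge1). \tag{11}$$

### C. Localization

Let $\boldsymbol\Omega$ be the convolution operator on $\ell^2(\mathbb Z)$ with response $(1+|\xi|/\rho)^{-1}$ at frequency $\xi/N$, $|\xi|\le N/2$. Parseval's identity and the hypothesis on $\ell$ give
$$\|\boldsymbol\Omega\mathbf Q\|_F^2\le2\rho,\qquad\|\boldsymbol\Omega\boldsymbol\Delta\|_F^2=\int_{-N/2}^{N/2}\frac{\ell(\xi,0)}{(1+|\xi|/\rho)^2}\,d\xi\le C\epsilon\rho .$$
Expanding $\mathbf A_0=\mathbf Q+\boldsymbol\Delta$, we find
$$\|\boldsymbol\Omega\mathbf E\boldsymbol\Omega\|_*+\|\boldsymbol\Omega(\mathbf H-\mathbf S)\boldsymbol\Omega\|_*\le C\sqrt\epsilon\,\rho .$$
The operator $\boldsymbol\Omega$ commutes with shifts. Moreover, $\boldsymbol\Omega\mathbf Z^a=\mathbf Z^a(\mathbf I+\mathbf B_a)\boldsymbol\Omega$ with $\|\mathbf B_a\|\le|a|/\rho$, and in $\alpha_z$ we have $a=2\rho z_2/N$. By (8) and (9),
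$$\|\boldsymbol\Omega(\mathcal M\mathbf E)\boldsymbol\Omega-\mathcal M(\boldsymbol\Omega\mathbf E\boldsymbol\Omega)\|_*\le C\sum_z|K(z)|\Big(\frac{|z|}N+\frac{|z|^2}{N^2}\Big)\|\boldsymbol\Omega\mathbf E\boldsymbol\Omega\|_*\le C\sqrt\epsilon\,\rho .$$
Together with (11), this shows that
$$s_i\big(\boldsymbol\Omega(\mathbf H-\mathbf S+\mathcal M\mathbf E)\boldsymbol\Omega\big)\le C\sqrt\epsilon\,\rho/i . \tag{12}$$

### D. Completion of the Proof

Put $\mathbf Y_t=\mathbf Z^t\mathbf Y$ for $|t|\le\sigma\rho/2$. For a unit vector $\mathbf x$, the first difference of $\mathbf Y_t\mathbf x$ has norm at most $1/(\sigma N)+C\rho/N\le C\rho/N$. Since $|\mathrm e(\xi/N)-1|\ge4|\xi|/N$, it follows that $\|\boldsymbol\Omega^{-1}\mathbf Y_t\|\le C$.

Define
$$\Phi(\mathbf X)=\sum_i\min(1,s_i(\mathbf X))=\min_{\mathbf X=\mathbf X_1+\mathbf X_2}\big(\operatorname{rank}\mathbf X_1+\|\mathbf X_2\|_*\big).$$
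This functional is subadditive, and it is monotone on positive semidefinite matrices. Apply (10) and (12) with $\sigma'=\sigma$ and with $\sigma'=\sigma/4$. Since $\mathbf Y_t$ has at most $\rho$ columns,
$$\Phi\big(\mathbf Y_t^H(\mathbf H-\mathbf S_{\sigma'})\mathbf Y_t\big)\le\sum_{i\le\rho}\min\Big(1,\frac{C\sqrt\epsilon\,\rho}i\Big)+O_\sigma(N^{-8})\le\Xi,$$
where $\Xi=C\epsilon^{1/4}\rho+O_\sigma(N^{-8})$.

Finally, $\mathbf Y_t^H\mathbf H\mathbf Y_t$ is a positive contraction, so its $\Phi$-value equals $\mathcal H(\mathbf Y_t)$. By (7),
$$\mathcal H(\mathbf Y_t)\le\Phi(\mathbf Y_t^H\mathbf S_{\sigma/4}\mathbf Y_t)+\Xi\le C\,\Phi(\mathbf Y^H\mathbf S_\sigma\mathbf Y)+\Xi\le C\,\mathcal H(\mathbf Y)+C\,\Xi .$$
This is the claim for $N\ge N(\sigma)$. ∎

## Appendix E: Proof of Theorem 2

Set $\kappa=\delta/40$ and $M=28/\kappa$. Take $\epsilon,\eta_0,r_*$ from Proposition 2, with $r_*$ larger than the constant in Proposition 1(b), and put $R_*=10^4r_*$. Choose $\eta\le\eta_0$ from Proposition 1(c) with radius $2R_*/\kappa$ and accuracy $\kappa$.

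For each fixed $N$, Theorem 1 and compactness show that all columns form a $\delta$-layer once $\Gamma$ is below a positive threshold. Above that threshold we may delete every column. We can therefore assume that $N$ is large in terms of $\delta$. We can also assume $\Gamma_0\le c\epsilon N$ for a small absolute $c$, since otherwise deleting every column is again allowed.

### A. Descent Through the Scales

Choose $r_0=2^{i_*}r_*\in[100\sqrt N,200\sqrt N)$ and let $r_i=2^{-i}r_0$. For each $u$, start with $h_0(u)=0$. As long as $i<i_*$ and $B((u,h_i(u)),r_i)$ is quiet, let $h_{i+1}(u)$ be the value $v'$ supplied by Proposition 2(ii). Every box at a level $i\ge1$ is occupied.

Denote the final height and radius by $h(u)$ and $r(u)$. Then $|h(u)-h_i(u)|\le2r_i$ at every level reached.

If $u$ and $u'$ both reach level $i$ and $|u-u'|\le Mr_i$, then
$$|h_i(u)-h_i(u')|\le10r_i .$$
This follows by induction. At level $i-1$ the difference is at most $3r_{i-1}$, either trivially ($i=1$) or by the induction hypothesis and Proposition 2(i). Each height then moves by at most $r_{i-1}$.

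Taking the largest admissible $i$, we obtain
$$|h(u)-h(u')|\le\kappa|u-u'|+14\max\big(r(u),r(u')\big). \tag{13}$$
If no level is admissible, (13) follows from $|h|\le2r_0$.

### B. Few Directions Stop Early

Suppose $r(u)>r_*$. The final box is then not quiet, so there are a point $w(u)$ in it and a radius $R(u)\ge r(u)$ with
$$\int_{-R(u)}^{R(u)}\ell(w(u)+t)\,dt>\epsilon R(u).$$
The integral over a full period equals $\Gamma_0$, so $R(u)\le10^{-4}N$.

By the Vitali covering lemma, we can select finitely many disjoint arcs, with centers $x_m$ and radii $1000R(x_m)$, whose fivefold dilates cover all such $u$. Let $X$ be the union of these dilates.

By (13), the horizontal segments $\{w(x_m)+t:|t|\le R(x_m)\}$ lie on one $\frac1{10}$-Lipschitz graph. Indeed, points on two different segments have horizontal separation at least $0.998|x_m-x_{m'}|$ and vertical separation at most $(\kappa+0.015)|x_m-x_{m'}|$. Proposition 1(d) gives $\epsilon\sum_mR(x_m)\le C\Gamma_0$, and therefore
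$$|X|\le C\Gamma_0/\epsilon<N. \tag{14}$$

Define
$$g(u)=\min\Big\{2r_0,\ \inf_{u'\notin X}\big(h(u')+\kappa|u-u'|\big)\Big\}.$$
This function is $\kappa$-Lipschitz and satisfies $|g|\le2r_0$. By (13), $|g-h|\le14r_*$ outside $X$. Hence
$$B\big((u,g(u)),15r_*\big)\text{ contains a regular point for every }u\notin X. \tag{15}$$

### C. The Points Near the Graph Form a Layer

Put $d_l=v_l-g(u_l)$. Split the regular indices into $\mathcal G$, where $|d_l|\le R_*$, and the remainder $\mathcal B$.

Let $k,l\in\mathcal G$ be distinct. If $|u_k-u_l|\ge2R_*/\kappa$, then $|v_k-v_l|\le2\kappa|u_k-u_l|$. Otherwise $\|p_k-p_l\|\le2R_*/\kappa$. Since their coherence is at most $2\eta$, Proposition 1(c) gives $|u_k-u_l|\ge1-\kappa$ and $|v_k-v_l|\le\kappa$. Thus $\mathcal G$ is a $2\kappa$-layer.

By Proposition 1(d), the submatrix $\mathbf A_{\mathcal G}$ has bounded spectral norm. As $\mathbf Q_{\mathcal G}^H\mathbf Q_{\mathcal B}=\mathbf 0$,
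$$\|\mathbf A_{\mathcal G}^H\mathbf A_{\mathcal B}\|_F^2=\|\mathbf A_{\mathcal G}^H\boldsymbol\Delta_{\mathcal B}+\boldsymbol\Delta_{\mathcal G}^H\mathbf Q_{\mathcal B}\|_F^2\le C\Gamma_0 . \tag{16}$$

### D. Few Points Are Far From the Graph

For $l\in\mathcal B$ we have $R_*<|d_l|\le401\sqrt N$. Consider the arc $I_l=\{u_l-xd_l:0.9\le x\le1.1\}$. For $u\in I_l$ and $w\in B((u,g(u)),15r_*)$, Proposition 1(b) applies to $p_l-w$ and gives
$$|F(p_l-w)|^2\ge c/|d_l| .$$

If at least half of $I_l$ lies outside $X$, then (15) supplies at least $|d_l|/(300r_*)$ distinct regular points in these boxes. All of them belong to $\mathcal G$, so $\|\mathbf A_{\mathcal G}^H\mathbf c_l\|^2\ge c/r_*$. Otherwise, $\int_X|\mathbf c_l^H\mathbf c(u,g(u))|^2du\ge c$.

Summing over $l\in\mathcal B$ yields
$$c|\mathcal B|\le r_*\|\mathbf A_{\mathcal G}^H\mathbf A_{\mathcal B}\|_F^2+\int_X\big(2+2\ell(u,g(u))\big)du\le C\big(r_*+1/\epsilon\big)\Gamma_0,$$
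by (14), (16) and Proposition 1(d). Deleting $\mathcal B$ and the irregular columns removes at most $C_\delta\Gamma$ columns and leaves the layer $\mathcal G$. ∎

## Appendix F: Proof of Theorem 3

Put $\beta=\gamma/(1+\gamma)$ and $y_i=s_i(\mathbf A)^2-1$. Since $\sum_iy_i=0$,
$$\mathcal L=\sum_i\big(\beta y_i-\ln(1+\beta y_i)\big).$$
The ratio of $\beta y-\ln(1+\beta y)$ to $(\sqrt{1+y}-1)^2$ extends to a continuous positive function on $[-1,\infty]$. Hence $\mathcal L$ and $\Gamma$ agree up to factors depending only on $\gamma$.

An aligned pair has $|u_k-u_l|\le2|v_k-v_l|$, so it cannot be contained in a $\frac14$-layer. Theorem 2 now gives (a). It also shows that 2) implies 3), by letting $\delta_N\to0$ slowly enough.

Finally, assume 3). The consecutive angular gaps of the layer are at least $1-\delta_N$ and sum to $N$, so their total absolute deviation from one is $o(N)$. Fix an integer $R$. For all but $o(N)$ points of the layer, the $R$ neighbors on either side are at displacements $(t,0)+o(1)$ with $t$ a nonzero integer. The corresponding coherences are $o(1)$.

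Let $\mathbf G$ be the Gram matrix of the layer. By Proposition 1(a), every row of $\mathbf G-\mathbf I$ has squared norm at most $C$, and entries beyond the $R$ nearest neighbors on either side contribute at most $C/R$. Letting $N\to\infty$ and then $R\to\infty$ gives $\|\mathbf G-\mathbf I\|_F^2=o(N)$.

Since $(s-1)^2\le(s^2-1)^2$ for $s\ge0$, the layer is within squared Frobenius distance $o(N)$ of a matrix with orthonormal columns. Completing that matrix to a unitary one costs at most $4$ per remaining column, so $\Gamma=o(N)$. ∎
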